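\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{hyperref}
\usepackage{bm}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sig}{\boldsymbol{\sigma}}

\begin{document}

\title{A Short Proof of the Capacity Bound for Quantum Dimer Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the capacity bound of Hu, Agarwal, and Martin for an associative memory that stores singlet coverings of $N$ spins. With interactions among $p\geq2$ dimers, a stored covering is locally stable with high probability up to a load of order $N^{2p-1}/\log N$. Two elementary spin inequalities reduce every two-spin unitary to a swap, and a single counting estimate controls the noise in the swap energy. The argument is the same for all $p$, discards no terms of the Hamiltonian, and covers finite as well as infinitesimal rotations.
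\end{abstract}

\maketitle

\section{Introduction}

A Hopfield network~\cite{hopfield} stores patterns as local minima of the energy of $N$ interacting spins. Each pattern adds its own couplings to the Hamiltonian, and these act as noise on all the others. The storage capacity measures how many random patterns can be added before the noise destroys the minima. If a pattern must be stable against every spin flip, the capacity is of order $N/\log N$~\cite{mceliece}.

Interactions among more than two spins raise the capacity to higher powers of $N$~\cite{baldi,krotov}. Rigorous bounds for such models commonly combine an exponential moment of the noise with a union bound over local errors~\cite{demircigil,lowe}. Quantum versions of the network have also been studied, with transverse fields~\cite{nishimori}, dissipation~\cite{rotondo}, or vector spins~\cite{barney}. The patterns stored in these models are unentangled.

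Recently, Hu, Agarwal, and Martin~\cite{ham} constructed a network whose patterns are products of singlets. Their main result is that dimer--dimer interactions keep a memory stable against one- and two-spin perturbations up to a load of order $N^3/\log N$. They also outline an extension to $N^{2p-1}/\log N$ for interactions among $p$ dimers. Their derivation, the only one we know of, has two stages. First, a $9\times9$ stability matrix is expressed through six classes of bond pairs and diagonalized, which singles out the swap of two spins. Second, the noise from two of these classes is split into typical and rare parts. The typical part requires a variance calculation and Bernstein's inequality, while the rare part requires inclusion--exclusion and Stirling asymptotics. Can the bound be reached without these calculations?

Here we show that it can. We keep the plan of Ref.~\cite{ham}, which is to reduce to swaps and then compare signal with noise, but replace both stages. The stability matrix gives way to an inequality that holds for each term of the Hamiltonian separately. The noise is bounded directly, using its symmetry and one first-moment count. No result of Ref.~\cite{ham} is assumed, and all orders $p\geq2$ are treated together.

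\section{Model and Method}
\label{sec:model}

We first recall the model and then derive the few facts about singlets that the proof uses.

\subsection{Dimer Hamiltonian}

A covering is a perfect matching of $N=2n$ spins-$\frac12$. For a bond $e=(ab)$, and for a set $F$ of disjoint bonds, let
\begin{equation}
Q_e=-\sig_a\!\cdot\!\sig_b=4P_e-1,\qquad Q_F=\prod_{e\in F}Q_e,
\end{equation}
where $P_e$ is the singlet projector. Up to a positive factor, the order-$p$ Hamiltonian of Ref.~\cite{ham} for coverings $\mu_1,\dots,\mu_K$ is
\begin{equation}
H=-\sum_{m=1}^K\ \sum_{F\subset\mu_m,\ |F|=p}Q_F .
\label{eq:H}
\end{equation}
Throughout, $p\geq2$ is fixed and $n\geq p+1$. We examine the memory $\mu=\mu_1$ and call its bonds \emph{dimers}. The state $\ket\psi$ has a singlet on each dimer. Expectation values in $\ket\psi$ and $U\ket\psi$ are written $\av{\cdot}$ and $\av{\cdot}_U$.

\subsection{Singlet Averages}

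A singlet on $(ab)$ has $\av{\sigma_a^\alpha}=\av{\sigma_b^\alpha}=0$ and $\av{\sigma_a^\alpha\sigma_b^\beta}=-\delta^{\alpha\beta}$. Averaging $Q_F$ over this singlet therefore replaces the factors that touch $a$ or $b$, if there are any, according to
\begin{equation}
Q_{ab}\to3,\qquad Q_{ca}\to0,\qquad Q_{ca}Q_{bd}\to Q_{cd},
\label{eq:contract}
\end{equation}
where $c,d\notin\{a,b\}$. The result is always a nonnegative multiple of another product $Q_{F'}$.

Averaging over all dimers gives a familiar loop rule of the valence-bond basis~\cite{sutherland,beach}. If the spins of $F$ form a union of dimers, then $F$ and these dimers make up some number $\ell$ of alternating loops, a shared bond counting as one loop. We have
\begin{equation}
\av{Q_F}=3^{\ell}\ \text{in this case},\qquad \av{Q_F}=0\ \text{otherwise}.
\label{eq:loop}
\end{equation}

\subsection{Two Spin Inequalities}

Three spins-$\frac12$ have total spin at least $\frac12$, so $(\sig_a+\sig_b+\sig_c)^2\geq3$. Expanding the square gives
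\begin{equation}
Q_{ab}+Q_{bc}+Q_{ca}\leq3 .
\label{eq:triangle}
\end{equation}
This is the standard bound behind the dimer ground states of the Majumdar--Ghosh chain~\cite{mg}. It is also known as a monogamy inequality on a triangle~\cite{parekh}.

Since $Q_e$ has eigenvalues $3$ and $-1$, it obeys $Q_e^2=3+2Q_e$. For disjoint bonds $e$ and $e'$, expanding $(Q_e-Q_{e'})^2\geq0$ then gives
\begin{equation}
Q_eQ_{e'}\leq3+Q_e+Q_{e'} .
\label{eq:product}
\end{equation}
The two sides have equal expectation values in each singlet covering of the four spins. Indeed, by Eq.~(\ref{eq:loop}), the values are $9=3+3+3$ for the covering $\{e,e'\}$ and $3=3+0+0$ for the other two.

\section{Local Stability and Storage Capacity}
\label{sec:result}

For a unitary $U$, define the energy change and the infidelity
\begin{equation}
\Delta(U)=\av{H}_U-\av{H},\qquad \delta(U)=1-|\av{U}|^2 .
\end{equation}
If $U=e^{-i\epsilon O}$ with $O$ Hermitian, then
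\begin{subequations}
\label{eq:expand}
\begin{align}
\Delta(U)&=i\epsilon\av{[O,H]}+\tfrac12\epsilon^2\av{[O,[H,O]]}+\mathcal O(\epsilon^3),\\
\delta(U)&=\epsilon^2\left(\av{O^2}-\av{O}^2\right)+\mathcal O(\epsilon^3).
\end{align}
\end{subequations}
Following Ref.~\cite{ham}, we call the memory locally stable if
\begin{subequations}
\begin{align}
\av{[O,H]}&=0,\label{eq:first}\\
\av{[O,[H,O]]}&>0\label{eq:second}
\end{align}
\end{subequations}
for every nontrivial $O$ acting on at most two spins. Nontrivial means $\av{O^2}>\av{O}^2$. The remaining generators only change the phase of $\ket\psi$. Let $\tau_{ij}$ denote the swap of spins $i$ and $j$.

\medskip
\noindent\textbf{Theorem.}
\emph{Statements (a) and (b) hold for any stored coverings.}

\emph{(a) Equation~(\ref{eq:first}) holds for every $O$ acting on at most two spins. Equation~(\ref{eq:second}) holds for every nontrivial $O$ acting within one dimer, and hence for every single-spin rotation.}

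\emph{(b) If $i$ and $j$ lie in different dimers, Eq.~(\ref{eq:second}) holds for all nontrivial $O$ on $\{i,j\}$ if and only if $\Delta(\tau_{ij})>0$.}

\emph{(c) There is a constant $c_p>0$, depending only on $p$, such that for independent, uniformly random coverings}
\begin{equation}
\Pr(\mathrm{instability})\leq n(n-1)\exp\!\left(-\frac{c_pN^{2p-1}}{K+N^{2p-2}}\right).
\label{eq:main}
\end{equation}
\medskip

The capacity bound follows at once. For
\begin{equation}
K\leq\alpha\,\frac{N^{2p-1}}{\log N},
\label{eq:capacity}
\end{equation}
the right side of Eq.~(\ref{eq:main}) is at most $N^{2-c_p/\alpha+o(1)}$, which vanishes if $\alpha<c_p/2$. If $\alpha<c_p/(2p+1)$, a union bound shows that all $K$ memories are stable simultaneously, with probability tending to one.

The proof is given in Appendix~\ref{app:proof}, and its mechanism is easy to describe. Take dimers $(ik)$ and $(jl)$ and a unitary on $\{i,j\}$. The unitary pays energy for weakening these two singlets, and it can recover energy by strengthening $(il)$ and $(jk)$. By Eq.~(\ref{eq:triangle}), neither new bond can gain more than either old bond loses. The swap makes this trade without waste, so it is the most dangerous perturbation. Equation~(\ref{eq:product}) carries the conclusion over to four-spin terms, and Eq.~(\ref{eq:contract}) carries it over to terms of any order.

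For the swap itself, the selected memory supplies a signal of order $N^{p-1}$. Another covering $\nu$ supplies noise that changes sign when $i$ and $j$ are relabeled in $\nu$. This noise vanishes unless $i$ or $j$ lies on a short loop before or after the relabeling, an event of probability $\mathcal O(1/N)$. The total noise thus has size $\sqrt{K/N}$, and the squared ratio of signal to noise is $N^{2p-1}/K$.

\section{Discussion}

We have derived the capacity bound of Ref.~\cite{ham} at every order $p\geq2$ from Eqs.~(\ref{eq:contract})--(\ref{eq:product}) and one count of random matchings. Because the proof compares energies directly, it also shows that a locally stable memory satisfies
\begin{equation}
\Delta(U)\geq2\,\delta(U)
\label{eq:finite}
\end{equation}
for every two-spin unitary $U$, however far from the identity. The simplification costs nothing in the prefactor either. Appendix~\ref{app:constant}, which is not needed for the theorem, shows that any $\alpha<9/124$ is allowed in Eq.~(\ref{eq:capacity}) when $p=2$.

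Like the derivation in Ref.~\cite{ham}, ours gives a sufficient condition on the load. We do not prove instability above it, and we do not address the numerical results of that work on hybridization and eigenstates. It would be interesting to know whether the prefactor $9/124$ is sharp, and whether permutations also decide stability against unitaries on three or more spins.

\appendix

\section{Proof of the Stability and Capacity Theorem}
\label{app:proof}

Fix two dimers $(ik)$ and $(jl)$, and let $\tau=\tau_{ij}$. We write
\[
D_U(F)=\av{Q_F}-\av{Q_F}_U,
\]
so that $\Delta(U)$ is the sum of $D_U(F)$ over the terms of Eq.~(\ref{eq:H}). Note that $\tau Q_F\tau=Q_{\tau F}$, where $\tau F$ is $F$ with the labels $i$ and $j$ exchanged. By Eq.~(\ref{eq:loop}), $\Delta(\tau)$ is therefore an integer multiple of $3$.

\subsection{Reduction of One- and Two-Spin Rotations to Swaps}

Let $U$ act on $\{i,j\}$ or on $\{i,k\}$. Let $x$ be the smaller and $y$ the larger of
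\[
D_U(ik)=4\av{1-P_{ik}}_U,\qquad D_U(jl)=4\av{1-P_{jl}}_U .
\]
The two projectors commute, and $\delta(U)=\av{1-P_{ik}P_{jl}}_U$. Hence
\begin{equation}
0\leq x\leq y\leq4\delta(U)\leq x+y .
\label{eq:xy}
\end{equation}
We claim that every set $F$ of disjoint bonds satisfies
\begin{equation}
D_U(F)\geq\frac x3\,D_\tau(F).
\label{eq:term}
\end{equation}
Neither $U$ nor $\tau$ touches the other $n-2$ singlets. Averaging over them with Eq.~(\ref{eq:contract}), we may assume that $F$ involves only the spins $i,j,k,l$. For empty $F$ both sides vanish. Four cases remain.
\begin{enumerate}
\item $F$ is $(ik)$ or $(jl)$. Then $D_\tau(F)=3$ and $D_U(F)\geq x$.

\item $F$ is $(ij)$ or $(kl)$. Then $\av{Q_F}=\av{Q_F}_\tau=\av{Q_F}_U=0$, so both sides vanish. Indeed, a unitary on $\{i,j\}$ leaves each of these pairs maximally mixed, and a unitary on $\{i,k\}$ leaves the singlet $(jl)$ intact.

\item $F$ is $(il)$ or $(jk)$. Then $\av{Q_F}=0$ and $D_\tau(F)=-3$. The bond $F$ forms a triangle with the dimer that has $D_U=x$ and one of the bonds of case 2. Equation~(\ref{eq:triangle}) gives $\av{Q_F}_U+(3-x)+0\leq3$, that is, $D_U(F)\geq-x$.

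\item $F=\{e,e'\}$. Equation~(\ref{eq:product}) is saturated in both $\ket\psi$ and $\tau\ket\psi$. Thus $D_U(F)\geq D_U(e)+D_U(e')$ and $D_\tau(F)=D_\tau(e)+D_\tau(e')$, and cases 1--3 apply.
\end{enumerate}
This proves Eq.~(\ref{eq:term}).

Among the terms of $H$ is a set $F\subset\mu$ made of the dimer with $D_U=y$ and $p-1$ of the other $n-2$ dimers. For this term, the left side of Eq.~(\ref{eq:term}) exceeds the right side by $3^{p-1}(y-x)$. Summing over all terms, we find
\begin{equation}
\Delta(U)\geq\frac x3\,\Delta(\tau)+(y-x).
\label{eq:compare}
\end{equation}

For $U=e^{-i\epsilon O}$, Eqs.~(\ref{eq:xy}) and (\ref{eq:compare}) give $\Delta(U)\geq-\frac43|\Delta(\tau)|\delta(U)=-\mathcal O(\epsilon^2)$ for both signs of $\epsilon$. The linear term of $\Delta(U)$ must then vanish, which is Eq.~(\ref{eq:first}).

If $U$ acts on the dimer $(ik)$, then $x=0$. If $\Delta(\tau)>0$, then $\Delta(\tau)\geq3$. In either situation Eqs.~(\ref{eq:xy}) and (\ref{eq:compare}) give $\Delta(U)\geq y\geq2\delta(U)$. This is Eq.~(\ref{eq:finite}), and comparing the $\epsilon^2$ terms in Eq.~(\ref{eq:expand}) yields Eq.~(\ref{eq:second}). Conversely, $O=\tau$ is a nontrivial generator with $\av{[\tau,[H,\tau]]}=2\Delta(\tau)$. Statements (a) and (b) are proved.

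\subsection{Stability under Swaps and Storage Capacity}

We now condition on $\mu$. For a covering $\nu$, define
\[
f(\nu)=\frac1{2\cdot3^p}\sum_F\av{Q_F}\geq0,\qquad X(\nu)=f(\nu)-f(\tau\nu),
\]
where $F$ runs over the $p$-element subsets of $\nu$ that touch $i$ or $j$. All other terms commute with the swap, so
\[
\Delta(\tau)=2\cdot3^p\sum_{m=1}^KX(\mu_m).
\]
By Eq.~(\ref{eq:loop}), each term $F\subset\mu$ has $D_\tau(F)\geq0$, and $D_\tau(F)=3^p$ if $F$ contains exactly one of $(ik)$ and $(jl)$. The signal therefore obeys
\begin{equation}
X(\mu)\geq t:=\binom{n-2}{p-1}.
\label{eq:signal}
\end{equation}

Next let $\nu$ be uniformly random. The bonds of $\mu$ and $\nu$ form alternating loops. Call a loop \emph{short} if it contains at most $p$ dimers. Let $R$ be the total number of short loops if $i$ or $j$ lies on a short loop, and let $R=0$ otherwise. A set $F$ that contributes to $f(\nu)$ consists of the $\nu$-bonds of at most $p$ short loops, one of which passes through $i$ or $j$. It is specified by choosing that loop and listing $p-1$ short loops, with repetitions allowed. There are thus at most $2R^{p-1}$ such sets. Each has $\av{Q_F}\leq3^p$, so
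\begin{equation}
f\leq R^{p-1}.
\label{eq:fR}
\end{equation}

To bound $R$, we count unions of loops, in analogy with the invariant sets of a random permutation~\cite{ford}. A given set of $s$ dimers is the dimer set of a union of loops exactly when $\nu$ pairs its $2s$ spins among themselves. This has probability
\[
\prod_{a=0}^{s-1}\frac{2(s-a)-1}{2(n-a)-1}\leq\prod_{a=0}^{s-1}\frac{s-a}{n-a}=\binom ns^{-1}.
\]
The expected number of unions that have $s$ dimers and contain $i$ or $j$ is therefore at most $2\binom{n-1}{s-1}/\binom ns=2s/n$. When $R=r\geq1$, there are at least $2^{r-1}$ such unions with $s\leq pr$: take a short loop through $i$ or $j$ and add any subset of the other short loops. Consequently,
\begin{equation}
2^{r-1}\Pr(R=r)\leq\sum_{s=1}^{pr}\frac{2s}{n}\leq\frac{2p^2r^2}{n}.
\label{eq:tail}
\end{equation}

The covering $\tau\nu$ is also uniform, and $X(\tau\nu)=-X(\nu)$, so $X$ has a symmetric distribution. Moreover, $|X(\nu)|\leq\max\{f(\nu),f(\tau\nu)\}$. Since $2(\cosh u-1)\leq u^2e^u$ for $u\geq0$, we obtain for $\lambda\geq0$
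\begin{align*}
\E\,e^{-\lambda X}=\E\cosh(\lambda X)&\leq1+2\,\E[\cosh(\lambda f)-1]\\
&\leq1+\lambda^2\,\E[f^2e^{\lambda f}].
\end{align*}
By Eq.~(\ref{eq:signal}), $\Delta(\tau)\leq0$ requires $\sum_{m\geq2}X(\mu_m)\leq-t$. Independence and Markov's inequality then give
\begin{equation}
\Pr\big(\Delta(\tau)\leq0\big)\leq\exp\!\left(-\lambda t+K\lambda^2\,\E[f^2e^{\lambda f}]\right).
\label{eq:chernoff}
\end{equation}

Suppose that $\lambda\leq\frac12n^{2-p}$. Because $R\leq n$, Eq.~(\ref{eq:fR}) implies $\lambda f\leq R/2$, and Eq.~(\ref{eq:tail}) yields
\begin{equation}
\E[f^2e^{\lambda f}]\leq\frac Cn,\qquad C=4p^2\sum_{r\geq1}r^{2p}\left(\frac{\sqrt e}{2}\right)^{r}.
\label{eq:C}
\end{equation}
The series converges since $\sqrt e<2$. We choose
\[
\lambda=\frac{nt}{2C(K+n^{2p-2})},
\]
which is allowed because $t\leq n^{p-1}$ and $C\geq1$. Then $K\lambda^2C/n\leq\lambda t/2$, so that
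\begin{equation}
\Pr\big(\Delta(\tau)\leq0\big)\leq\exp\!\left(-\frac{nt^2}{4C(K+n^{2p-2})}\right).
\end{equation}
Here $t\geq[(n-2)/(p-1)]^{p-1}\geq[n/(p+1)]^{p-1}$.

By (a) and (b), an instability requires $\Delta(\tau)\leq0$ for some swap between two dimers. As $\tau_{ij}\ket\psi=\tau_{kl}\ket\psi$, only two swaps need to be tested for each pair of dimers, or $n(n-1)$ in total. A union bound gives Eq.~(\ref{eq:main}) with $c_p^{-1}=2^{2p+1}(p+1)^{2p-2}C$. This completes the proof.

\section{Prefactor for the Second-Order Model}
\label{app:constant}

A good numerical constant for $p=2$ follows from Eq.~(\ref{eq:chernoff}) once $\E f^2$ is known. In this case $f=\sum_Fw_F\mathbf 1_{F\subset\nu}$. The sum covers all pairs of dimers that include $(ik)$ or $(jl)$, and for each pair the three pairings $F$ of its four spins. By Eq.~(\ref{eq:loop}), $w_F=1/2$ for the original pairing and $w_F=1/6$ for the other two.

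Expand $\E f^2$ over pairs $(F,F')$ whose union consists of $s\leq4$ disjoint bonds. Such a union lies in $\nu$ with probability $(1+o(1))N^{-s}$. Only $\mathcal O(N^{s-2})$ pairs have a union touching both $i$ and $j$, and they contribute $\mathcal O(N^{-2})$. Among the rest, $F\neq F'$ is possible only if both are original pairings. Hence
\[
\E f^2\sim\frac{2n}{N^2}\left(\frac14+\frac2{36}\right)+\frac{2n^2}{N^3}\cdot\frac14=\frac{31}{72N}.
\]

For $0\leq\lambda\leq\frac12$, Eqs.~(\ref{eq:fR}) and (\ref{eq:tail}) show that $\E[f^2e^{\lambda f}]-\E f^2\leq\lambda\,\E[R^3e^{R/2}]=\mathcal O(\lambda/N)$. If $K/N^2\to\infty$, the choice $\lambda=t/(2K\,\E f^2)$ tends to zero. With $t=n-2$, Eq.~(\ref{eq:chernoff}) and the union bound give
\begin{equation}
\Pr(\mathrm{instability})\leq N^2\exp\!\left[-\left(\frac9{62}-o(1)\right)\frac{N^3}{K}\right].
\end{equation}
Smaller loads are covered because the right side of Eq.~(\ref{eq:chernoff}) increases with $K$. Any $\alpha<9/124$ is therefore allowed in Eq.~(\ref{eq:capacity}). For comparison, the exponent $N^3/(24K)$ in the Bernstein estimate of Ref.~\cite{ham} corresponds to $\alpha<1/48$.

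\end{document}
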